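\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1.}\ \ }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\title{Perpetual Generation and Drift\\ in Skew-Symmetric Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the free dynamics $\dot x=\tanh(Ax)$ of a Recurrent Neural Network (RNN) with a skew-symmetric $n\times n$ weight matrix. Casoni et al.\ proved that the state is bounded and oscillates forever when $A$ consists of uncoupled $2\times2$ blocks. We determine, for every size and rank, how far this conclusion extends. All trajectories are bounded if $A$ is invertible or has rank at most two. For every other rank, almost every matrix has trajectories that start arbitrarily close to the origin and escape with nonzero mean velocity. Thus, with Gaussian weights, the origin is almost surely Lyapunov stable when $n$ is even or $n\le3$, and almost surely unstable when $n\ge5$ is odd. Oscillation nevertheless prevails at small amplitude: for almost every matrix of any rank, the states with bounded quasi-periodic trajectories have density one at the origin.
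\end{abstract}

\section{Introduction}

A recurrent network that has to produce a signal indefinitely, with no input, must neither come to rest nor leave every bounded region. Casoni, Guidi, Betti, Melacci and Gori \cite{casoni} call this ability \emph{perpetual generation}, and they propose to obtain it from a skew-symmetric weight matrix $A$ and an odd, bounded activation. Their main result \cite[Proposition 3]{casoni} gives an invariant of the motion for the hyperbolic tangent and block-diagonal $A$. Such a network is a product of planar oscillators, so its trajectories are bounded and quasi-periodic. For general skew-symmetric $A$, they argue informally that oddness prevents drift and that a bounded activation confines the state.

The strongest earlier result that we know for coupled networks is a conservation law, valid for all skew-symmetric $A$, which appears in Seung's lecture notes \cite{seung}. It bounds $Ax$, and so it settles boundedness when $A$ is invertible. It says nothing about the motion along $\ker A$. This leaves out all low-rank networks and all networks with an odd number of neurons.

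\runin{Contributions} We treat all the remaining ranks (Theorem~\ref{thm:main}). ($i$) In rank two, every trajectory is periodic, whatever the number of neurons. ($ii$) For almost every matrix of any rank, the bounded quasi-periodic behavior of the block-diagonal case holds for a fraction of the small initial states that tends to one. ($iii$) For almost every singular matrix of rank at least four, there are unbounded trajectories starting arbitrarily close to the origin. The third statement is the main one. It shows that the rank conditions for boundedness are sharp, and that the general claim of \cite{casoni} fails with probability one for $n=5,7,9,\dots$

\section{State Space Dynamics}

\runin{Conservative networks} The Hamiltonian structure of networks with antisymmetric interactions is discussed in \cite{srlh,seung}, and antisymmetric weights are used to stabilize deep and recurrent models in \cite{haber,chang}. Related conservation laws govern learning in zero-sum games \cite{mpp,bailey}. For our model, arguments of this kind control the pre-activation $Ax$ only.

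\runin{Resonances and drift} Resonances are known to cause drift along symmetry directions \cite{ashwin,wulff}, and mixing an even with an odd harmonic is known to create directed transport \cite{flach}. Our drift has the same origin. We construct the relevant periodic orbits by a variational reduction in the tradition of Birkhoff and Lewis \cite{bl} and Moser \cite{moser}. The idea of passing from one parameter value to almost all through polynomial inequalities comes from P\'erez-Marco's work on normal forms \cite{pm}. The difficulty here is that the nonlinearity cannot be perturbed. Only the weights vary, and typical weights are close only to resonances of high order, whose effect has to be bounded from below.

\runin{The model} We consider
\begin{equation}\label{eq:rnn}
\dot x(t)=\tanh(Ax(t)),\qquad x(t)\in\R^n,\qquad A^\top=-A,
\end{equation}
where $\tanh$ acts on each component. The real skew-symmetric matrices of rank $2d$ form a smooth manifold $\Sk_{n,d}$, and ``almost every'' refers to Lebesgue measure in its charts. A solution is \emph{drifting} if $x(t)-tv$ is periodic for some $v\ne0$. It is \emph{quasi-periodic} if it is a continuous function of a linear flow on a torus, in which case it is bounded.

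\section{Linear RNNs}

For the linear network $\dot x=Ax$ the rank plays no role: the norm is conserved and the component in $\ker A$ is constant. The normal modes of this network will be our coordinates. Put
\begin{equation}\label{eq:param}
A=Q\Omega Q^\top,\qquad \Omega=\diag(\omega_1J,\dots,\omega_dJ,0_{n-2d}),\qquad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Q=e^K,
\end{equation}
with $\omega\in(0,\infty)^d$ and $K$ skew-symmetric. We identify $K$ with a point of $\R^N$, $N=n(n-1)/2$. If $2d<n$, every matrix in $\Sk_{n,d}$ has this form. If $2d=n$, the same holds after possibly changing the sign of $x_1$, which preserves the form of Eq.~\eqref{eq:rnn}.

\begin{remark}\label{rem:null}
A property of $A$ that holds for almost every $(\omega,K)$ holds for almost every matrix of the form \eqref{eq:param}. If it holds on an open set of parameters of full measure, it holds on an open set of such matrices of full measure. Indeed, the critical values of $(\omega,K)\mapsto A$ are null by Sard's theorem. Near a regular point the map is a projection in suitable charts, so it is open and Fubini's theorem applies.
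\end{remark}

The vector $w=Q^\top Ax$ lies in $\R^{2d}\times\{0\}$. For $a=1,\dots,d$ we set
\[
z_{\pm a}=\tfrac12(w_{2a-1}\pm iw_{2a}),\qquad I_a=z_az_{-a},\qquad \omega_{-a}=-\omega_a .
\]
The linear network then reads $\dot z_a=i\omega_az_a$. We regard functions of $w$ as functions of $z$, and conversely.

\section{Nonlinear Activation Function}

With the hyperbolic tangent, the rank decides whether the state is confined.

\begin{theorem}\label{thm:main}
Let $0\le 2d\le n$, and consider Eq.~\eqref{eq:rnn} with $A\in\Sk_{n,d}$. No nonconstant solution converges, and the following statements hold.
\begin{enumerate}
\item If $2d=n$ or $d\le1$, then for every $A$ all solutions are bounded and the origin is Lyapunov stable.
\item For almost every $A$, the initial states of quasi-periodic solutions have Lebesgue density one at the origin.
\item If $4\le2d<n$, the matrices with a drifting solution contain an open set of full measure. For almost every $A$, drifting solutions start in every neighborhood of the origin, which is therefore Lyapunov unstable.
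\end{enumerate}
\end{theorem}

Non-convergence and the case $2d=n$ of part 1 are immediate from the known invariant. This section proves parts 1 and 2, and Section~\ref{sec:drift} proves part 3.

\subsection{The invariant of the motion}

\begin{proposition}[\cite{seung}]\label{prop:inv}
The function $H(x)=\sum_j\log\cosh((Ax)_j)$ is constant along the solutions of Eq.~\eqref{eq:rnn}.
\end{proposition}
\begin{proof}
Its derivative is $\tanh(Ax)^\top A\tanh(Ax)=0$.
\end{proof}

Hence $y=Ax$ stays in a compact set, which shrinks to $\{0\}$ as $y(0)\to0$ and does not contain $0$ if $y(0)\neq0$. The limit of a convergent solution is an equilibrium, that is, a point of $\ker A$. So only constant solutions converge. If $A$ is invertible, boundedness and stability follow too. For block-diagonal $A$ the contribution of each block to $H$ is conserved, and the invariant of \cite{casoni} is a weighted sum of these contributions.

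\begin{proposition}\label{prop:rank2}
If $A$ has rank two, every solution is constant or periodic, and the origin is Lyapunov stable.
\end{proposition}
\begin{proof}
Let $y(0)\ne0$. The solution of $\dot y=A\tanh y$ moves in the plane $\ran A$, on a level set of an even, strictly convex, coercive function. This set is a closed curve, symmetric about $0$. It contains no equilibrium, since $A\tanh y=0$ implies $\tanh y\perp\ran A$, hence $y^\top\tanh y=0$ and $y=0$. So there is a first $T>0$ with $y(T)=-y(0)$. By oddness and uniqueness, $y(t+T)=-y(t)$ for all $t$. Thus $\dot x=\tanh y$ has zero integral over its period $2T$, and $x$ is periodic.

The angular velocity of $y$ is $\omega_1+O(\|y\|^2)$, so $T$ stays bounded as $y(0)\to0$. Stability follows from $\|x(t)-x(0)\|\le2T\max\|y\|$.
\end{proof}

The case $d=0$ is trivial, so part 1 is proved, as is part 2 for $d\le1$.

\subsection{Quasi-periodic oscillations}

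From now on $d\ge2$. Eq.~\eqref{eq:rnn} gives $\dot w=\Omega Q^\top\tanh(Qw)$, that is,
\begin{equation}\label{eq:red}
\dot z_a=i\omega_a\frac{\partial h}{\partial z_{-a}}\quad(a=\pm1,\dots,\pm d),\qquad h=\frac12\sum_j\log\cosh((Qw)_j).
\end{equation}
The state is recovered by integrating $\dot x=\tanh(Qw)$. If $z_{\pm a}=\sqrt{I_a}\,e^{\pm i\phi_a}$, then Eq.~\eqref{eq:red} is Hamilton's equation in the angles $\phi_a$ and the actions $I_a/\omega_a$.

We have $h=\sum_aI_a+h_4+O(|z|^6)$, with $h_4=-\frac1{24}\sum_j(Qw)_j^4$. The average of $h_4$ over the angles is $-\frac12I^\top MI$, where
\[
M_{aa}=\frac12\sum_jc_{ja}^2,\qquad M_{ab}=\sum_jc_{ja}c_{jb}\quad(a\ne b),\qquad c_{ja}=Q_{j,2a-1}^2+Q_{j,2a}^2 .
\]
The matrix $M$ is analytic in $K$ and equals $\Id$ at $K=0$. Hence $\det M\ne0$ for almost every $K$. We use the following classical result \cite{dg,poschel}. The graph property in it comes from the estimate on the embeddings in \cite[Theorem A]{poschel}, applied to the rescaled normal form away from the hyperplanes $I_a=0$.

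\begin{theorem}[KAM theorem]\label{thm:kam}
Suppose that a real analytic Hamiltonian has an elliptic equilibrium with rationally independent frequencies, and that the fourth-order part of its Birkhoff normal form is a nondegenerate quadratic form in the actions. Then the equilibrium is a density point of a union of invariant analytic Lagrangian tori. Each torus is a graph over the angles of the linearized system, and its flow is analytically conjugate to a linear flow with Diophantine frequency vector.
\end{theorem}

This theorem concerns $w$. To obtain a statement about $x$, we must exclude drift on the tori.

\begin{proposition}\label{prop:qp}
If $\omega_1,\dots,\omega_d$ are rationally independent and $\det M\ne0$, the initial states of quasi-periodic solutions of Eq.~\eqref{eq:rnn} have density one at the origin.
\end{proposition}
\begin{proof}
Since $h$ has no cubic terms, its fourth-order normal form is $-\frac12I^\top MI$, and Theorem~\ref{thm:kam} applies. Each torus $\mathcal T$ is a Lagrangian graph, so it has equations $I_a/\omega_a=\nu_a+\partial_aF(\phi)$ with $\nu_a$ constant and $F$ periodic. The torus $-\mathcal T$ is invariant because $h$ is even, and it is given by $F(\phi+(\pi,\dots,\pi))$ in place of $F(\phi)$. The difference of these two functions has a critical point, over which the two tori meet. Every orbit on either torus is dense in it, so $\mathcal T=-\mathcal T$.

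The unique invariant probability measure on $\mathcal T$ is therefore symmetric, and the odd function $\tanh(Qw)$ has mean zero. In the linearizing angles its Fourier coefficients decay exponentially. The frequencies are Diophantine, so termwise integration in time gives an absolutely convergent Fourier series. Hence $x$ is quasi-periodic whenever $Q^\top Ax(0)\in\mathcal T$. These initial states form the product of $\ker A$ with a set of density one at the origin of $\ran A$.
\end{proof}

By Remark~\ref{rem:null}, this proves part 2.

\section{Drift in Higher Dimensions}\label{sec:drift}

Let $4\le2d<n$, and fix $\varepsilon>0$. The velocity of $x$ along the last column of $Q$, which lies in $\ker A$, is
\[
g(w)=(Q^\top\tanh(Qw))_n=O(|w|^3).
\]
Call $(\omega,K)$ \emph{good} if Eq.~\eqref{eq:red} has a real periodic solution $w$ with $\|w(0)\|<\varepsilon$ on which $g$ has nonzero mean. In that case, the solution of Eq.~\eqref{eq:rnn} with $x(0)\in\ran A$ and $Ax(0)=Qw(0)$ is drifting. We will show that the interior of the good set has full measure. Multiplying $\omega$ by a positive constant only rescales time, so we set $\omega_2=1$.

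We look for orbits on which two modes turn $p$ and $q$ times, with $p+q$ odd. Symmetry forces at least four such orbits, distinguished by a relative phase. The mean of $g$ is close to a sinusoid in this phase, so it vanishes on at most two of them. The main task is to show that the sinusoid dominates the error terms.

\subsection{Periodic orbits near a resonance}

Fix $\rho>0$, positive numbers $\hat\omega=(\omega_3,\dots,\omega_d)$, and a sequence of coprime pairs of positive integers $(p,q)$ such that
\begin{equation}\label{eq:seq}
m:=p+q\ \text{is odd},\qquad m\to\infty,\qquad |\rho-p/q|\le q^{-2},\qquad \dist(q\omega_a,\mathbb Z)\ge\tfrac14\quad(a\ge3).
\end{equation}
For $d=2$, $\hat\omega$ and the last condition are absent. Put $p_{\pm1}=\pm p$ and $p_{\pm2}=\pm q$. For $\eta\in\C^2$, let
\[
\lambda_a=\frac{p_a}{1-\eta_a/m^2}\quad(a=1,2),\qquad \lambda_a=\omega_a\lambda_2\quad(a\ge3),\qquad\lambda_{-a}=-\lambda_a .
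\]
For a $2\pi$-periodic loop $z(s)$, define the residuals
\[
E_a(z)=\frac1{i\lambda_a}\frac{dz_a}{ds}-\frac{\partial h}{\partial z_{-a}}(z).
\]
If they all vanish and the parameters are real, then $z(t/\lambda_2)$ solves Eq.~\eqref{eq:red} with $\omega=(\lambda_1/\lambda_2,1,\hat\omega)$.

We write $\langle\cdot\rangle$ for the mean over $s$ and $|\cdot|$ for the maximum norm. The parameters $\eta,K$, and the variables $\iota,\xi$ introduced below, range over a \emph{complex} polydisc of arbitrary fixed radius $R$. Note that $Q^\top Q=\Id$ also for complex $K$. The constants $c,C>0$ and those in $O(\cdot)$ may depend on $R,n,\rho,\hat\omega$, but not on $m$. Each statement holds for $m$ large enough in terms of the same data.

Let $M_\circ$ be the upper left $2\times2$ block of $M$. For $\zeta=(\zeta_{\pm1},\zeta_{\pm2})\in\C^4$ and $k\ge0$ we now write
\[
I=(\zeta_1\zeta_{-1},\zeta_2\zeta_{-2}),\qquad U_k=(\zeta_1^q\zeta_{-2}^p)^k,\qquad U_{-k}=(\zeta_{-1}^q\zeta_2^p)^k .
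\]

\begin{proposition}\label{prop:ls}
For $|\zeta|\le r:=cm^{-1/2}$ there are $C^1$ loops $z(s;\zeta)$ with $|z|\le2|\zeta|$ and a function $W(\zeta)$, all holomorphic in $(\zeta,\eta,K)$, with the following properties. Put $D(\zeta)=\langle g(z(\cdot\,;\zeta))\rangle$.
\begin{enumerate}
\item $E_a(z)=(\partial W/\partial\zeta_{-a})\,e^{ip_as}$ for $|a|\le2$, and $E_a(z)=0$ for $|a|\ge3$.
\item If $\eta,K$ are real and $\zeta_{-a}=\overline{\zeta_a}$, then $w$, $W$ and $D$ are real.
\item There are holomorphic functions $W_k,D_k$ on $|I|\le r^2$ such that
\begin{equation}\label{eq:series}
W=\sum_{k\ \mathrm{even}}W_k(I)U_k,\qquad D=\sum_{k\ \mathrm{odd}}D_k(I)U_k,\qquad |W_k|,|D_k|\le r^{-|k|m}.
\end{equation}
\item The function $\Psi(\iota)=m^4W_0(\iota/m^2)$, $\iota\in\C^2$, satisfies
\begin{equation}\label{eq:psi}
\Psi(\iota)=-\eta^\top\iota+\tfrac12\iota^\top M_\circ\iota+O(|\iota|^3/m).
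\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Use the norm $\|z\|_*=\max_a\sum_j|\hat z_a(j)|$, for which scalar loops form a Banach algebra. The map $f_a(z)=\partial h/\partial z_{-a}-z_a$ is odd and holomorphic, and it vanishes to third order. Hence $\|f(z)\|_*\le C\|z\|_*^3$ and $\|df(z)\|\le C\|z\|_*^2$ for $\|z\|_*\le c$. The $j$-th Fourier coefficient of $E_a$ is
\[
(j/\lambda_a-1)\,\hat z_a(j)-\widehat{f_a(z)}(j).
\]
Call the four modes $(a,j)=(a,p_a)$, $|a|\le2$, resonant. Each $\lambda_a$ with $a>0$ is within $O(1/m)$ of $p_a$ or of $q\omega_a$. By \eqref{eq:seq}, all nonresonant modes therefore satisfy $|j-\lambda_a|\ge1/5$. Let $\Gamma$ multiply the nonresonant modes by $\lambda_a/(j-\lambda_a)$ and the resonant ones by $0$. Then $\|\Gamma\|\le Cm$.

Let $z^0_a=\zeta_ae^{ip_as}$ for $|a|\le2$, and $z^0_a=0$ otherwise. If $c$ is small, $v\mapsto\Gamma f(z^0+v)$ maps the ball $\|v\|_*\le r$ into itself with Lipschitz constant at most $1/2$. Its fixed point $v$ is holomorphic in the parameters and satisfies $\|v\|_*\le Cm|\zeta|^3\le|\zeta|$. It is $C^1$ in $s$ because the multipliers decay like $1/|j|$. Set $z=z^0+v$. Then $E(z)$ has only resonant modes. By uniqueness, the loops obtained for different $R$ agree near $\zeta=0$.

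Let $W(\zeta)$ be the value at $z$ of the action
\[
\mathcal W(z)=\Bigl\langle\sum_{a=1}^d\frac{z_{-a}}{i\lambda_a}\frac{dz_a}{ds}-h(z)\Bigr\rangle .
\]
Its differential is $d\mathcal W(z)[\varphi]=\sum_{1\le|a|\le d}\langle E_a\varphi_{-a}\rangle$. Variations of $v$ have no resonant modes, so they contribute nothing. This gives property 1.

By uniqueness, the construction commutes with complex conjugation, with $\zeta\mapsto-\zeta$, and with the time shifts $\zeta_a\mapsto e^{ip_a\tau}\zeta_a$. This gives property 2. It also shows that $W$ is even, that $D$ is odd, and that both are shift invariant. Since $p$ and $q$ are coprime, the shift-invariant monomials are the products of a monomial in $I$ with some $U_k$. Since $m$ is odd, such a product has the parity of $k$. This yields the expansions in \eqref{eq:series}.

The quadratic part of $\mathcal W$ takes the value $-\eta^\top I/m^2$ at $z^0$. At $v$ it takes the value $\sum_{a>0}\langle f_a(z)v_{-a}\rangle=O(m|\zeta|^6)$, and there is no cross term. The rest of $\mathcal W(z)$ is $-\langle h_4(z^0)\rangle+O(m|\zeta|^6)$. For $m>4$, the shift-invariant quartic monomials depend on $I$ only. Therefore
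\[
W=-\eta^\top I/m^2+\tfrac12I^\top M_\circ I+O(m|\zeta|^6).
\]
In particular $|W|\le1$ for $|\zeta|\le r$, and clearly $|D|\le1$ there.

Each term $W_kU_k$ or $D_kU_k$ is a Fourier coefficient for the rotation $\zeta_{\pm1}\mapsto e^{\pm i\phi}\zeta_{\pm1}$, so it is also bounded by $1$. For $k\ge0$, evaluating it at $\zeta_1=\zeta_{-2}=r$, $\zeta_{-1}=I_1/r$, $\zeta_2=I_2/r$ gives the bound in \eqref{eq:series}. The case $k<0$ is symmetric. Averaging the last display over the same rotation, with $|\zeta_{\pm a}|=|I_a|^{1/2}$, gives \eqref{eq:psi}.
\end{proof}

Let $\one=(1,1)^\top$ and $\xi\in\C$. By \eqref{eq:psi}, Cauchy's estimates and the contraction principle, the equation $\nabla_\iota\Psi(\xi\one)=0$ has a unique solution $\eta$ within distance $1$ of $\xi M_\circ\one$. This solution is holomorphic and satisfies
\begin{equation}\label{eq:eta}
\eta^{(m)}(\xi,K)=\xi M_\circ\one+O(1/m),\qquad \eta^{(m)}(0,K)=0 .
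\end{equation}
With $\eta=\eta^{(m)}(\xi,K)$, define
\[
G_m(\xi,K)=D_1(\xi\one/m^2),\qquad \rho_m(\xi,K)=\lambda_1/\lambda_2 .
\]
On \emph{every} fixed polydisc, $G_m$ is holomorphic for large $m$, and \eqref{eq:series} gives
\begin{equation}\label{eq:upper}
|G_m|\le C^mm^{m/2}.
\end{equation}

\begin{proposition}\label{prop:crit}
Fix a real $K$ with $\det M_\circ\ne0$, and let $m$ be large. If $\xi\in[1,2]$ and $|G_m(\xi,K)|\ge m^{-m/4}$, then $((\rho_m(\xi,K),1,\hat\omega),K)$ lies in the interior of the good set.
\end{proposition}
\begin{proof}
Take $\eta=\eta^{(m)}(\xi,K)$, which is real. For complex $\iota,\theta$ with $|\iota-\xi\one|\le1/2$ and $|\operatorname{Im}\theta|\le1$, put
\[
\zeta_{\pm1}=\sqrt{\iota_1}\,e^{\pm i\theta/q}/m,\qquad \zeta_{\pm2}=\sqrt{\iota_2}/m .
\]
Then $U_k=(\iota_1^{q/2}\iota_2^{p/2}m^{-m})^{|k|}e^{ik\theta}$. So $W$ is $\pi$-periodic and $D$ is $2\pi$-periodic in $\theta$. By \eqref{eq:series},
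\begin{equation}\label{eq:terms}
|W_kU_k|,\ |D_kU_k|\le(C^mm^{-m/2})^{|k|}.
\end{equation}

In particular $m^4W=\Psi+O(C^mm^{-m})$. On $|\iota-\xi\one|\le1/4$, the map $\iota\mapsto\iota-m^4M_\circ^{-1}\nabla_\iota W$ thus has derivative $O(1/m)$, and it moves the center by $O(C^mm^{-m})$. Its unique fixed point
\[
\iota(\theta)=\xi\one+O(C^mm^{-m})
\]
is holomorphic, $\pi$-periodic, and real for real $\theta$. The real function $W(\iota(\theta),\theta)$ has period $\pi$, so it has at least \emph{four} critical points in $[0,2\pi)$. The variables $\iota,\theta$ and the time shift $\tau$ are local coordinates for $\zeta$, and $W$ does not depend on $\tau$. Each of these points is therefore a critical point of $W(\zeta)$. By Proposition~\ref{prop:ls}, each gives a real periodic solution of size $O(1/m)$, which is less than $\varepsilon$.

Next we estimate $D(\iota(\theta),\theta)$. By \eqref{eq:terms}, the terms with $|k|\ge3$ contribute $O(C^mm^{-3m/2})$. By \eqref{eq:terms} and Cauchy's estimate, replacing $\iota(\theta)$ by $\xi\one$ in the terms $k=\pm1$ causes an error of the same size. Since $D$ is real, $D_{-1}=\overline{D_1}$ at real arguments. Hence
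\[
D(\iota(\theta),\theta)=\xi^{m/2}m^{-m}\Bigl(2|G_m|\cos(\theta+\arg G_m)+O(C^mm^{-m/2})\Bigr).
\]
The error is $o(|G_m|)$ on the strip, hence also in $C^1$ on the real line. So this function has exactly \emph{two} zeros in $[0,2\pi)$, both simple. At least one of the periodic solutions therefore has $\langle g\rangle\neq0$.

Now keep $m$ fixed and change the real parameters $(\eta,\hat\omega,K)$ slightly. Both contractions persist, with the same symmetries, and their fixed points vary continuously. There are still at least four critical points and exactly two zeros. These parameters cover a neighborhood of the given point, because $\eta\mapsto\lambda_1/\lambda_2$ is an open map.
\end{proof}

\subsection{Size of the resonant coefficient}

We first bound $G_m$ from below at some complex $K$, by perturbing the block-diagonal network.

\begin{proposition}\label{prop:lower}
There is $c>0$ such that $\sup_{|K|\le1}|G_m(0,K)|\ge c\,2^{-m}/m$ for large $m$.
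\end{proposition}
\begin{proof}
Suppose that $p$ is odd and $q$ is even. In the other case, exchange the first two blocks and replace $i$ by $-i$ in the calculation below.

\emph{Step 1: power series.} By \eqref{eq:eta}, $G_m(0,K)$ is the coefficient of $\zeta_1^q\zeta_{-2}^p$ in $D$ at $\eta=0$. Set $\eta=0$ and $\zeta_{-1}=\zeta_2=0$. By shift equivariance, $y=Qw$ is a power series in
\[
X=\tfrac12\zeta_1e^{ips},\qquad Y=\tfrac12\zeta_{-2}e^{-iqs},
\]
on which $d/ds$ acts as $\partial=ipX\partial_X-iqY\partial_Y$. Write $[\varphi]$ for the coefficient of $X^qY^p$ in a series $\varphi$. Then
\[
[\partial\varphi]=0,\qquad G_m(0,K)=2^{-m}[g].
\]
Here $I=0$, so the gradient of $W_0$ vanishes by \eqref{eq:psi}. The other terms of $W$ have degree at least $2m$. The residuals thus vanish to order $2m-1>m$. Modulo terms of degree greater than $m$, which we ignore from now on,
\begin{equation}\label{eq:formal}
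\partial y=Q\Lambda Q^\top\tanh y,\qquad \Lambda=\diag(pJ,qJ,q\omega_3J,\dots,q\omega_dJ,0_{n-2d}).
\end{equation}

For $Q=\Id$ there is an exact solution, with all other components zero:
\begin{equation}\label{eq:explicit}
y_1=2\artanh X,\quad y_2=-2i\arctan X,\quad y_3=2\artanh Y,\quad y_4=2i\arctan Y .
\end{equation}
This is checked from the values $T_j=\tanh y_j$, namely
\[
T_1=\frac{2X}{1+X^2},\quad T_2=\frac{-2iX}{1-X^2},\quad T_3=\frac{2Y}{1+Y^2},\quad T_4=\frac{2iY}{1-Y^2}.
\]
Its resonant Fourier coefficients are the prescribed ones. By uniqueness, it is the loop of Proposition~\ref{prop:ls} for small $\zeta$. Put $S_j=1-T_j^2$, so that $\partial T_1=-pS_1T_2$ and $\partial T_2=pS_2T_1$.

\emph{Step 2: two rotations.} Let $K_0$ vanish outside its upper left $4\times4$ block, and let this block be $\bigl(\begin{smallmatrix}0&L\\-L&0\end{smallmatrix}\bigr)$ with $L=\diag(p,q)/m$. Let $K_1=e_ne_1^\top-e_1e_n^\top$, and take
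\[
Q=e^{\beta K_1}e^{\alpha K_0}.
\]
For complex $|\alpha|,|\beta|\le c_0$, with $c_0$ independent of $m$, the matrix $K=\log Q$ is skew-symmetric and $|K|\le1$. Write $G(\alpha,\beta)=G_m(0,K)$.

We have $Qe_n=\cos\beta\,e_n-\sin\beta\,e_1$ and $(Qe_n)^\top y=w_n=0$. Therefore
\[
g=\cos\beta\,\tanh(y_1\tan\beta)-\sin\beta\,\tanh y_1,\qquad \partial_\beta g|_{\beta=0}=y_1-\tanh y_1 .
\]
At $\beta=0$, the first four equations in \eqref{eq:formal} form a closed system with an invertible matrix. Since $[\partial y]=0$, they give $[\tanh y_1]=0$. Hence
\begin{equation}\label{eq:mixed}
\partial_\alpha\partial_\beta G(0,0)=2^{-m}[u_1],\qquad u:=\partial_\alpha y|_{\alpha=\beta=0}.
\end{equation}
The diagonal blocks of $K_0\Lambda-\Lambda K_0$ vanish, and its $(1,2)$ block is $qLJ-pJL=\bigl(\begin{smallmatrix}0&0\\q-p&0\end{smallmatrix}\bigr)$. Differentiating \eqref{eq:formal} in $\alpha$ thus gives
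\begin{equation}\label{eq:var}
\partial u_1=-pS_2u_2,\qquad \partial u_2=pS_1u_1+(q-p)T_3 .
\end{equation}

\emph{Step 3: the adjoint equation.} In this step $y$ denotes the solution \eqref{eq:explicit}. Write
\[
(X+X^{-1})^2\artanh X=\sum_{j\ge-1,\ j\ \mathrm{odd}}b_jX^j .
\]
All the $b_j$ are positive, with $b_{-1}=1$ and $b_1=7/3$. Define
\[
\chi_1=\frac{X}{1-X^2}\sum_j\frac{b_j}{j}X^j,\qquad \chi_2=-\frac{y_1+T_1\chi_1}{T_2}.
\]
Both are even power series in $X$. We claim that
\begin{equation}\label{eq:adj}
\partial\chi_1=-pS_2\chi_2,\qquad\partial\chi_2=p(S_1\chi_1+1).
\end{equation}
Indeed, $\chi_1/T_2=\frac i2\sum_jb_jX^j/j$ and $S_2/T_2^2=-\frac14(X+X^{-1})^2$. So $\partial(\chi_1/T_2)=pS_2y_1/T_2^2$, which is the first equation. Applying $\partial$ to $T_1\chi_1+T_2\chi_2=-y_1$ then gives $T_2\,\partial\chi_2-pS_1T_2\chi_1=pT_2$, which is the second.

Eqs.~\eqref{eq:var} and \eqref{eq:adj} imply
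\[
\partial(\chi_2u_1-\chi_1u_2)=pu_1-(q-p)\chi_1T_3,\qquad\text{so}\qquad [u_1]=\frac{q-p}{p}\,[\chi_1T_3].
\]
Since $p$ is odd, the coefficient of $Y^p$ in $T_3$ is $\pm2$. Since $q\ge2$ is even, the coefficient of $X^q$ in $\chi_1$ is
\[
\sum_{j<q}\frac{b_j}{j}\ge-1+\frac73=\frac43 .
\]
As $|q-p|\ge1$, we get $|[u_1]|\ge1/m$. By \eqref{eq:mixed} and Cauchy's estimate, $\sup|G|\ge c_0^2\,2^{-m}/m$.
\end{proof}

\subsection{From one matrix to almost every matrix}

We recall the Remez inequality of Brudnyi and Ganzburg \cite{bg}. If $V\subset\R^k$ is a convex body, $Z\subset V$ has positive measure, and $P$ is a polynomial of degree at most $\ell$, then
\[
\sup_V|P|\le\Bigl(\frac{4k\operatorname{vol}V}{\operatorname{vol}Z}\Bigr)^{\ell}\sup_Z|P| .
\]
Complex coefficients are allowed, as one sees by considering $\operatorname{Re}(e^{i\phi}P)$. Moreover, Bernstein's inequality in each variable bounds $|P|$ on the complex unit polydisc by $3^{k\ell}\sup_{[-1,1]^k}|P|$. The next proof relies on the fact that the factor $m^{m/2}$ in \eqref{eq:upper} does not depend on the radius of the polydisc.

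\begin{proposition}\label{prop:remez}
For every $R\ge1$, the measure of $Z_m=\{(\xi,K)\in[-R,R]^{N+1}:|G_m(\xi,K)|<m^{-m/4}\}$ tends to zero.
\end{proposition}
\begin{proof}
Otherwise the measure is bounded below along a subsequence. By the two inequalities above, there is $C_0\ge2$, independent of $m$, such that every polynomial $P$ of degree at most $\ell$ is bounded on the unit polydisc by $C_0^\ell\sup_{Z_m}|P|$. Choose $\ell$ with
\[
C_0^\ell\le m^{m/8}<C_0^{\ell+1},
\]
and let $P$ be the Taylor polynomial of $G_m$ at $0$ of degree $\ell$.

Apply \eqref{eq:upper} on the polydisc of radius $C_0^8R$. On the polydisc of radius $R$, the homogeneous part of $G_m$ of degree $j$ is then at most $C^mm^{m/2}C_0^{-8j}$. On that polydisc we obtain
\[
|G_m-P|\le2C^mm^{m/2}C_0^{-8(\ell+1)}\le2C^mm^{-m/2}.
\]
For large $m$ this gives $|P|\le2m^{-m/4}$ on $Z_m$. Hence $|P|\le2m^{-m/8}$ and $|G_m|\le3m^{-m/8}$ on the unit polydisc. This contradicts Proposition~\ref{prop:lower}.
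\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
For almost every real $K$,
\begin{equation}\label{eq:generic}
\det M_\circ\ne0\qquad\text{and}\qquad M_{11}\ne M_{22}.
\end{equation}
Indeed, both conditions are analytic. The first holds at $Q=\Id$. The second holds for the rotation by $\pi/4$ in the plane of $e_1$ and $e_n$, where $M_{11}=3/4$ and $M_{22}=1$.

Let $\mathcal B$ be the closed set of parameters $(\omega_1,\hat\omega,K)$ that are not interior to the good set. Suppose that it has positive measure. Let $\mathcal B^*$ consist of the points of $\mathcal B$ at which \eqref{eq:generic} holds and $\omega_1$ is a density point of the slice
\[
\mathcal B_{\hat\omega,K}=\{\tilde\omega_1:(\tilde\omega_1,\hat\omega,K)\in\mathcal B\}.
\]
The set $\mathcal B^*$ is Borel. By the theorems of Lebesgue and Fubini, it has positive measure. Choose an irrational $\rho>0$ such that its section at $\omega_1=\rho$ has positive measure.

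Two consecutive continued fraction convergents $p/q$ of $\rho$ have determinant $\pm1$, so one of them has $p+q$ odd. This gives a sequence satisfying the first three conditions in \eqref{eq:seq}. By Weyl's theorem \cite{weyl}, for any sequence of distinct integers $q$, the points $q\hat\omega$ are equidistributed modulo one for almost every $\hat\omega$. We can therefore fix $\hat\omega$ and a subsequence so that all of \eqref{eq:seq} holds and $\{K:(\rho,\hat\omega,K)\in\mathcal B^*\}$ has positive measure. Let $\mathcal K$ be a bounded subset of this set with positive measure.

By Proposition~\ref{prop:remez}, Fubini's theorem and Fatou's lemma, there are $K\in\mathcal K$ and a further subsequence along which
\[
\Xi_m=\{\xi\in[1,2]:|G_m(\xi,K)|\ge m^{-m/4}\}
\]
has measure at least $1/2$. By \eqref{eq:eta} and Cauchy's estimates,
\[
m^2\bigl(\rho_m(\xi,K)-p/q\bigr)\longrightarrow\rho\,(M_{11}-M_{22})\,\xi\qquad\text{in }C^1([1,2]).
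\]
So $\rho_m(\Xi_m,K)$ has measure at least $c/m^2$, with $c>0$ depending on $K$, and it lies within $C/m^2$ of $\rho$. By Proposition~\ref{prop:crit}, it is disjoint from $\mathcal B_{\hat\omega,K}$. Then $\rho$ is not a density point of that slice, a contradiction.

Thus $\mathcal B$ is null. By Remark~\ref{rem:null}, there is an open set $\mathcal O_\varepsilon\subset\Sk_{n,d}$ of full measure whose matrices have a drifting solution with $x(0)\in\ran A$ and $\|Ax(0)\|<\varepsilon$. The intersection $\bigcap_k\mathcal O_{1/k}$ has full measure. For $A$ in this intersection, the initial states of these solutions tend to $0$, because $A$ is invertible on its range.
\end{proof}

\begin{corollary}
Let the entries of $A$ above the diagonal have a joint density, for example a Gaussian one. If $n$ is even or $n\le3$, then almost surely all solutions are bounded and the origin is Lyapunov stable. If $n\ge5$ is odd, then almost surely the origin is unstable, some solutions grow linearly, and no coercive invariant of the motion exists.
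\end{corollary}
\begin{proof}
Almost surely $A$ has rank $2\lfloor n/2\rfloor$, and the matrices of this rank form an open set. Apply Theorem~\ref{thm:main}. A coercive invariant would bound every solution.
\end{proof}

\begin{remark}
In part 3, ``almost every'' cannot be replaced by ``every''. For $Q=\Id$, the network consists of planar oscillators and constant neurons, and all its solutions are bounded.
\end{remark}

\begin{remark}
Near the origin the drift is very slow. If the $\omega_a$ are rationally independent, differentiation along the linear flow is invertible on homogeneous polynomials in $w$ of odd degree. Solving degree by degree gives, for each $k$, a polynomial map $P$ with $\frac{d}{dt}P(w)=\tanh(Qw)+O(|w|^k)$. The mean velocity of a drifting solution is therefore $O(\|Ax(0)\|^k)$ for every $k$.
\end{remark}

\section{Conclusions}

Skew-symmetric weights always keep a tanh network from settling down, but they confine its state only under a rank condition. Invertibility and rank at most two each guarantee bounded motion. In every other rank, almost every network has drifting solutions, although most of its small oscillations are quasi-periodic. A design that needs a bounded state should therefore use an even number of neurons with an invertible matrix, or read out $Ax$, which is always bounded. Our drifting solutions lie over periodic orbits of $Ax$, and we leave open whether the unbounded solutions fill a set of initial states of positive measure.

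\end{document}
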